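# On Exponentially Many Leadership Reversals between Two Competing Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adoption-opinion model of Alutto et al., the adoption-diffused equilibrium is unique, and user experience alone determines how each community's adopters split between two technologies. We study how far this law extends to the whole market. As a symmetric opinion campaign is intensified, the equilibrium market leader of a network of $n$ communities can change $2^{n-2}$ times, and never more than $3^n$ times. The count remains exponential, with a smaller base, for almost equal qualities, arbitrarily weak feedback and almost full adoption. For campaigns that raise predispositions linearly and by a factor of at most $K$, we find the exact supremum of the margin with which $N$ reversals can occur. Symmetric incentives on the adoption rates obey no such margin bound: at low adoption levels, an arbitrarily small incentive can produce $2^{n-2}$ reversals between near-monopolies. In all our examples, the equilibrium attracts every trajectory that is not adoption-free.

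## 1. Introduction

Which of two rival innovations ends up with the larger market is a basic question in diffusion theory. The model of Bass (1969) describes the growth of a single product. When products compete, increasing returns can lock the market into one of them (Arthur, 1989), while bi-virus models give conditions for exclusion and coexistence on networks (Liu et al., 2019).

Alutto et al. (2026a) couple competition with opinion dynamics in the style of Friedkin and Johnsen (1990), and let dissatisfied users switch technology. Their adoption-diffused equilibrium is unique, and in each community the ratio of adopters is the inverse ratio of the dissatisfaction rates. From this law and from simulations, they conclude that relative market share is set by user experience alone and that symmetric interventions favor the better technology. Alutto et al. (2026b) allow more technologies, prove convergence under weak feedback, and study opinion control. They state the two-technology law within communities, and show numerically that a third entrant can reverse the order of two incumbents.

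The market share, however, is an average of the local shares, weighted by local adoption. An intervention raises all these weights, but at different speeds. It is therefore unsurprising that the leader can change once if communities disagree about quality. To our knowledge, it was not known how often this can happen, or by how much. We prove the following.

- The largest number of reversals on $n$ communities lies between $2^{n-2}$ and $3^n$. Without adoption feedback it is at most $2n$, yet arbitrarily weak feedback already permits exponentially many.
- For opinion campaigns of reach $K$ (defined in Section 2), the supremum of the margin of $N$ reversals is an elliptic modulus $m_N(K)<4e^{-\pi^2N/\ln(16K)}$. If $N$ is a power of two, $\log_2N+2$ communities suffice to approach it.
- For symmetric incentives on the adoption rates, $2^{n-2}$ reversals can occur with margin arbitrarily close to one, at low adoption levels.

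All reversals compare equilibria at different constant intensities. They are not oscillations in time.

The key observation is that the two dissatisfied compartments make each community compute a harmonic mean of its two opinions. A network can thus run the arithmetic-harmonic mean iteration, one step per community. The link between this iteration and Zolotarev's approximants of the square root is classical (Rutishauser, 1963; Ninomiya, 1970; see Gawlik, 2019), as is the doubling of oscillations by folding (see, e.g., Telgarsky, 2016). We also borrow an analyticity argument from the theory of circuits and composites (Foster, 1924; Bergman, 1978), and a comparison with Blaschke products from the theory of widths (Fisher and Micchelli, 1980).

Section 2 sets up the model and the networks used in the examples. Section 3 contains the main results, Section 4 evaluates them numerically, and Section 5 lists open questions.

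### 1.1 Notation

Vector inequalities are entrywise, and $\mathbf 0$ and $\mathbf 1$ are the vectors of zeros and ones. For a bounded sequence $f$, we write $\overline f$ and $\underline f$ for its upper and lower limits, and $\operatorname{osc}f=\overline f-\underline f$. We set $\Omega=\mathbb C\setminus(-\infty,0]$.

## 2. Model Description

There are $n$ communities of equal size. Community $i$ has a fraction $s_i$ of susceptibles. For each technology $k\in\{1,2\}$, it has fractions $a_i^{[k]}$ of adopters and $d_i^{[k]}$ of dissatisfied users, and an opinion $x_i^{[k]}$. With $\ell\ne k$, and with $+$ marking the next time step, the dynamics of Alutto et al. (2026a) are

$$
\begin{aligned}
s_i^+&=s_i-s_i\textstyle\sum_{k}\beta_i^{[k]}x_i^{[k]}(Wa^{[k]})_i,\\
a_i^{[k]+}&=(1-\delta_i^{[k]})a_i^{[k]}+\beta_i^{[k]}x_i^{[k]}s_i(Wa^{[k]})_i+\gamma_i^{[k]}x_i^{[k]}d_i^{[\ell]},\\
d_i^{[k]+}&=(1-\gamma_i^{[\ell]}x_i^{[\ell]})d_i^{[k]}+\delta_i^{[k]}a_i^{[k]},\\
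x^{[k]+}&=(I-\Lambda^{[k]}-\Xi^{[k]})p^{[k]}+\Lambda^{[k]}\tilde Wx^{[k]}+\Xi^{[k]}Wa^{[k]}.
\end{aligned}\tag{1}
$$

Here $p^{[k]}=x^{[k]}(0)$ is the predisposition, $\Lambda^{[k]}=\operatorname{diag}(\lambda^{[k]})$ and $\Xi^{[k]}=\operatorname{diag}(\xi^{[k]})$. We use their assumptions, with positive dissatisfaction rates and predispositions.

**Assumption 1.** The matrices $W$ and $\tilde W$ are row-stochastic, and $W$ is irreducible. For all $i$ and $k$:

- $\lambda_i^{[k]}\ge0$, $\xi_i^{[k]}>0$ and $\lambda_i^{[k]}+\xi_i^{[k]}<1$;
- $\beta_i^{[k]}\geq 0$ and $\beta_i^{[1]}+\beta_i^{[2]}\in(0,1)$;
- $\gamma_i^{[k]}\in(0,1)$ and $\delta_i^{[k]},p_i^{[k]}\in(0,1]$.

All variables then stay in $[0,1]$, the five fractions of each community sum to one, and $s$ is nonincreasing (Alutto et al., 2026a, Proposition 1 and Corollary 2).

We consider two interventions of **reach** $K>1$, each with a constant intensity $z\in[1,K]$. Assumption 1 is required for every such $z$.

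- A **campaign** replaces $p^{[k]}$ by $p^{[k]}+\frac{z-1}{K-1}(\hat p^{[k]}-p^{[k]})$, where $p^{[k]}\le\hat p^{[k]}\le Kp^{[k]}$. It is **symmetric** if $p^{[1]}=p^{[2]}$ and $\hat p^{[1]}=\hat p^{[2]}=\mathbf 1$. A symmetric campaign is the control of Alutto et al. (2026b), with one constant input for all communities and both technologies.
- An **incentive** multiplies every $\beta_i^{[k]}$ and every $\gamma_i^{[k]}$ by $z$. It is symmetric by definition.

Define

$$
h_i=\frac{\delta_i^{[1]}\delta_i^{[2]}}{\delta_i^{[1]}+\delta_i^{[2]}},\qquad \sigma_i^{[k]}=\frac{h_i}{\delta_i^{[k]}},\qquad q_i=\sigma_i^{[1]}-\sigma_i^{[2]},\qquad g_i^{[k]}=\frac{\gamma_i^{[k]}}{h_i}.
$$

Thus $\sigma_i^{[1]}+\sigma_i^{[2]}=1$. We call $q_i\in(-1,1)$ the *quality gap* and $g_i^{[k]}$ a *gain*. An incentive multiplies all gains by $z$. For $a\ge\mathbf 0$, let $x^{[k]}(a)=x_e^{[k]}+M^{[k]}a$, where

$$
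\begin{aligned}
x_e^{[k]}&=(I-\Lambda^{[k]}\tilde W)^{-1}(I-\Lambda^{[k]}-\Xi^{[k]})p^{[k]}>\mathbf 0,\\
M^{[k]}&=(I-\Lambda^{[k]}\tilde W)^{-1}\Xi^{[k]}W\operatorname{diag}(\sigma^{[k]})\ge0,
\end{aligned}
$$

and set

$$
T_i(a)=\Big(1+\frac1{g_i^{[1]}x_i^{[1]}(a)}+\frac1{g_i^{[2]}x_i^{[2]}(a)}\Big)^{-1}.\tag{2}
$$

Existence, uniqueness and the local ratio law in the next result are Theorem 5 of Alutto et al. (2026a). We include a proof because we need further properties of the map (2), which differs from theirs.

**Proposition 1.** *For any $x_e^{[k]}>\mathbf 0$, $M^{[k]}\ge0$ and positive gains, $T$ has exactly one nonnegative fixed point $a$. It is positive, it is the limit of the iterates $T^j(\mathbf 1)$, and $I-DT(a)$ is invertible. Model (1) has exactly one equilibrium with $s=\mathbf 0$, and there $a_i^{[k]}=\sigma_i^{[k]}a_i$. This remains true if $W$ is reducible or some $\xi_i^{[k]}$ vanish.*

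**Proof.** The map $T$ preserves order and satisfies $\mathbf 0<T(\mathbf 0)\le T(a)<\mathbf 1$. Hence $T^j(\mathbf 1)$ decreases to a positive fixed point.

Moreover, $T(\alpha a)<\alpha T(a)$ for $\alpha>1$. If $a$ and $a'$ were fixed points with $\alpha=\max_ia_i/a_i'>1$, then $a\le T(\alpha a')<\alpha a'$, which is impossible. So the fixed point is unique.

The matrix $J=DT(a)$ is nonnegative, and

$$
(Ja)_i=a_i^2\sum_k\frac{(M^{[k]}a)_i}{g_i^{[k]}x_i^{[k]}(a)^2}\le a_i^2\Big(\frac1{a_i}-1\Big)<a_i .
$$

Its spectral radius is therefore below one.

Finally, a state with $s=\mathbf 0$ is an equilibrium exactly when the opinions are stationary and, in each community, the four flows $\delta_i^{[k]}a_i^{[k]}$ and $\gamma_i^{[k]}x_i^{[k]}d_i^{[\ell]}$ coincide. Writing their common value as $h_ia_i$ gives $a_i^{[k]}=\sigma_i^{[k]}a_i$, $x^{[k]}=x^{[k]}(a)$ and $d_i^{[\ell]}=a_i/(g_i^{[k]}x_i^{[k]})$. These fractions sum to one exactly when $a=T(a)$. ∎

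By the implicit function theorem, the vector $a$ of total adoption levels depends analytically on the parameters. The **lead** of technology 1 is its equilibrium market share minus that of technology 2:

$$
L(z)=\frac{\sum_i(a_i^{[1]}-a_i^{[2]})}{\sum_i(a_i^{[1]}+a_i^{[2]})}=\frac{\sum_iq_ia_i(z)}{\sum_ia_i(z)}.
$$

A function *alternates $N$ times with margin $m>0$* if, at some points $1\le z_0<\dots<z_N\le K$, its values have alternating signs and modulus at least $m$. The alternations of $L$ are called **reversals**. A network is **attracting** if, for every $z\in[1,K]$, every trajectory with $s(0)\ne\mathbf 1$ converges to the equilibrium of Proposition 1.

Our examples are built from **cascades**. In a cascade, $\Lambda^{[k]}=0$, $\tilde W=I$, and each community is of one of three kinds.

- A *source* has $W_{ii}=1$ and $\xi_i^{[1]}=\xi_i^{[2]}=0$.
- A *follower* has $W_{ij}=0$ for $j\ge i$, and $\xi_i^{[1]}=\xi_i^{[2]}\in(0,1)$.
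- A *looped source* has $W_{ii}=1$, $\xi_i^{[1]}=1/2$, $\xi_i^{[2]}=0$, $p_i^{[2]}=1$ and $q_ig_i^{[2]}>2$. This kind is used only in Theorem 9.

Any gaps in $(-1,1)$ and any positive gains can be prescribed. To realize them, we take $\delta_i^{[k]}=h/\sigma_i^{[k]}$, $\gamma_i^{[k]}=hg_i^{[k]}$ and $\beta_i^{[k]}=1/(4K)$, with $h$ so small that $\delta_i^{[k]}\le1/2$ and $K\gamma_i^{[k]}\le1/2$. A cascade violates Assumption 1, but a small perturbation repairs this.

**Proposition 2.** *Fix a cascade and an intervention. Replace $W$ by $(1-\nu)W+\nu\mathbf 1\mathbf 1^T/n$ and each $\xi_i^{[k]}$ by $(1-2\nu)\xi_i^{[k]}+\nu$. For all small $\nu>0$, the resulting network satisfies Assumption 1 and is attracting. For each $z$, its lead tends to that of the cascade as $\nu\to0$.*

**Proof.** Assumption 1 is immediate for $\nu<1/2$, and the last claim follows from Proposition 1. It remains to prove convergence. All opinions are bounded below by a positive constant. This constant, and those implicit in $O(\cdot)$ below, do not depend on $\nu$, $z$ or the trajectory.

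Suppose $s_j(0)<1$. By (1), from time 1 onward $a_j^{[1]}+a_j^{[2]}$ is at least a positive constant times $1-s_j(0)$. All entries of $W$ are now positive, so $s(t)\to\mathbf 0$. Let $E_i$ be the largest oscillation among the compartments of community $i$, and let $E=\max_iE_i$.

*Sources and followers.* Put $v=(s_i+a_i^{[1]},d_i^{[1]},a_i^{[2]},d_i^{[2]})$. Let $P$ be the column-stochastic matrix of the four-state cycle with rates $\delta_i^{[1]}$, $\gamma_i^{[2]}\underline{x_i^{[2]}}$, $\delta_i^{[2]}$, $\gamma_i^{[1]}\underline{x_i^{[1]}}$. Then $v^+=Pv+e$, where

$$
\mathbf 1^Te=0,\qquad \limsup_t\|e(t)\|_1\le2\max_k\operatorname{osc}x_i^{[k]}.
$$

The four rates lie in a fixed interval $[c_0,1/2]$ with $c_0>0$. Hence every entry of $P^3$ is at least $c_0^3$, and $P^3$ contracts zero-sum vectors in $\ell_1$ by the factor $1-4c_0^3$. Comparing $v$ with the stationary vector of $P$ gives $E_i=O(\max_k\operatorname{osc}x_i^{[k]})$. Thus $E_i=O(\nu E)$ for a source, and $E_i=O(\nu E+\max_{j<i}E_j)$ for a follower.

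*Looped sources.* Drop the index $i$, and write $\alpha=a^{[1]}$, $r=d^{[1]}+a^{[2]}$, $x=x^{[1]}$ and $y=x^{[2]}$. Then $y\ge1/2$ and $\operatorname{osc}y\le\nu E$. Taking upper limits in (1) gives

$$
\gamma^{[2]}\,\underline y\;\overline{d^{[1]}}\le\delta^{[1]}\overline\alpha,\qquad \delta^{[2]}\,\overline{a^{[2]}}\le\gamma^{[2]}\,\overline y\;\overline{d^{[1]}}.
$$

The reverse inequalities hold with upper and lower limits exchanged. Therefore

$$
\operatorname{osc}r\le\operatorname{osc}d^{[1]}+\operatorname{osc}a^{[2]}\le\kappa\operatorname{osc}\alpha+O(\nu E),\qquad \kappa=\frac{2/g^{[2]}+\sigma^{[2]}}{\sigma^{[1]}}<1.\tag{3}
$$

Next, $\alpha^+=(1-\delta^{[1]})\alpha+\gamma^{[1]}x(1-\alpha-r)+o(1)$, where $1-\alpha-r\ge0$ and $\delta^{[1]}+\gamma^{[1]}\le1$. It follows that

$$
\delta^{[1]}\overline\alpha\le\gamma^{[1]}\overline x\,(1-\overline\alpha-\underline r),\qquad \delta^{[1]}\underline\alpha\ge\gamma^{[1]}\underline x\,(1-\underline\alpha-\overline r),
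$$

and hence

$$
\operatorname{osc}\alpha-\operatorname{osc}r\le\frac{\delta^{[1]}}{\gamma^{[1]}}\big(\underline\alpha/\underline x-\overline\alpha/\overline x\big).\tag{4}
$$

Now $x^+=\chi+W_{ii}\alpha/2$, where $\chi\ge p^{[1]}/2$ and $\operatorname{osc}\chi\le\nu E$. The function $\alpha/(\chi+W_{ii}\alpha/2)$ is increasing in $\alpha$ and Lipschitz in $\chi$. So the right side of (4) is at most $O(\nu E)$. Together with (3), this gives $\operatorname{osc}\alpha=O(\nu E)$, and then $E_i=O(\nu E)$.

Induction on $i$ now yields $E=O(\nu E)$, so $E=0$ for small $\nu$. The trajectory thus converges, and its limit is an equilibrium with $s=\mathbf 0$. ∎

Alternations involve only finitely many values of $z$. It therefore suffices to construct each example as a cascade, at the price of an arbitrarily small loss of margin.

## 3. Equilibrium market shares and reversal analysis

We first bound the number of reversals. We then determine their margin, for campaigns and for incentives in turn.

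### 3.1 Number of reversals

**Theorem 3.** *Under Assumption 1, a campaign or an incentive on $n$ communities produces at most $3^n$ reversals.*

**Proof.** Suppose there are $N\ge1$ reversals. Then $\sum_iq_ia_i(z)$ is analytic, is not identically zero, and has at least $N$ zeros in $(1,K)$.

For a campaign, $y_i^{[k]}=g_i^{[k]}x_i^{[k]}(a)$ is affine in $(a,z)$. Each zero gives a solution in $\mathbb C^{n+1}$ of

$$
a_i(y_i^{[1]}+y_i^{[2]})=(1-a_i)y_i^{[1]}y_i^{[2]}\quad(1\le i\le n),\qquad \sum_iq_ia_i=0.
$$

Near such a solution, the first $n$ equations are equivalent to $a=T(a)$. Since $I-DT$ is invertible, their complex solutions locally form the graph of the holomorphic extension of $a(z)$. The solution of the full system is therefore isolated.

By Bézout's inequality, the number of isolated solutions is at most the product of the degrees (Fulton, 1998, Example 12.3.1). This product is at most $3^n$.

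For an incentive, define $y_i^{[k]}$ with the unscaled gains and use the variable $1/z$. The left side of each of the first $n$ equations is multiplied by this variable, so the degrees are still at most three. ∎

Without adoption feedback, each $a_i(z)$ is a ratio of polynomials of degree at most two, so there are at most $2n$ reversals. The next result shows that weak feedback does not restore a polynomial bound, even together with similar qualities and high adoption.

**Theorem 4.** *Let $K>1$, $\varepsilon\in(0,1/2)$ and $n=4H+2$, with $H\ge0$ an integer. There are an attracting network on $n$ communities satisfying Assumption 1 and a symmetric campaign of reach $K$ with at least $2^H$ reversals. Moreover, for all $i$, $k$ and $z$,*

$$
|q_i|=\varepsilon,\qquad \xi_i^{[k]}\le\varepsilon,\qquad a_i(z)\ge1-\varepsilon,
$$

*and the two technologies differ only in their dissatisfaction rates.*

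**Proof.** We build a cascade with levels $j=0,\dots,H$. Level $j$ consists of communities $U_j^\pm$ and $V_j^\pm$, whose gaps are $\pm\varepsilon$. The two communities $U_j^\pm$ will have the same total adoption $u_j(z)$, and the two communities $V_j^\pm$ the same total adoption $v_j(z)$. At level $H$ we keep only $U_H^+$ and $V_H^-$. All earlier levels then cancel in the lead:

$$
\sum_iq_ia_i=\varepsilon(u_H-v_H).
$$

It suffices to make $u_j-v_j$ alternate $2^j$ times. Each community will have equal gains for the two technologies. Put $g=8K/\varepsilon$ and $\xi=\varepsilon/2$.

Level 0 consists of sources. Give $U_0^\pm$ predisposition $1/K$ and gain $g\sqrt K$. Give $V_0^\pm$ predisposition $1$ and gain $g$. Under the campaign their opinions are $z/K$ and $1$, so $u_0-v_0$ has the sign of $z-\sqrt K$.

Level $j+1$ consists of followers with predisposition $1$ and feedback weight $\xi$. Set

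$$
X=1-\xi+\tfrac\xi4(u_j+v_j),\qquad D=\tfrac{\xi\varepsilon}4(u_j-v_j).
$$

The communities $U_{j+1}^\pm$ put weight $1/4$ on each community of level $j$, so both their opinions equal $X$. Their gain is $(1-\theta)g$, with $\theta\in(0,1/2)$ chosen below. The communities $V_{j+1}^\pm$ put weight $1/2$ on each of $U_j^+$ and $V_j^-$, so their opinions are $X+D$ and $X-D$. Their gain is $g$. By (2),

$$
\frac1{u_{j+1}}=1+\frac{2}{gX(1-\theta)},\qquad \frac1{v_{j+1}}=1+\frac2{gX(1-D^2/X^2)}.
$$

Thus $u_{j+1}-v_{j+1}$ has the sign of $D^2/X^2-\theta$.

By induction, $D$ has alternating signs at $2^j+1$ points, and it vanishes somewhere between each two consecutive ones. Choose $\theta$ below the values of $D^2/X^2$ at these $2^j+1$ points. Then $u_{j+1}-v_{j+1}$ is positive there and negative at the intermediate zeros. It therefore alternates $2^{j+1}$ times.

Apply Proposition 2 with a small $\nu\le\varepsilon/2$. In the resulting network, all gains are at least $g/2$ and all opinions at least $1/(2K)$. Hence $1/a_i\le1+8K/g=1+\varepsilon$. ∎

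### 3.2 Margin under opinion campaigns

The reversals in Theorem 4 are very narrow. The following property of campaigns shows why many reversals must be narrow.

**Lemma 5.** *Under Assumption 1, along any campaign each $a_i$ extends holomorphically to $\Omega$, with*

$$
a_i(z)\in S_z:=\{\alpha+\alpha'z:\ \alpha,\alpha'\ge0,\ \alpha+\alpha'>0\}.
$$

**Proof.** The predisposition at intensity $z$ is

$$
\frac{(Kp^{[k]}-\hat p^{[k]})+z(\hat p^{[k]}-p^{[k]})}{K-1},
$$

so the entries of $x_e^{[k]}$ lie in $S_z$. For $z\in\Omega$, the sector $S_z$ omits $0$ and is closed under sums and positive multiples. Also, $w\in S_z$ if and only if $1/w\in S_{\bar z}$. By (2) and induction, the iterates $T^j(\mathbf 1)$ are holomorphic on $\Omega$ and have entries in $S_z$.

Let $\vartheta=\arg z$. Every $w\in S_{\bar z}$ satisfies $\operatorname{Re}\big(e^{\mathrm i\vartheta/2}(1+w)\big)\ge\cos(\vartheta/2)$. The entries of the iterates thus have modulus at most $1/\cos(\vartheta/2)$.

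The iterates converge for $z>0$ by Proposition 1. By Vitali's theorem, they converge locally uniformly on $\Omega$. Each limit lies in $S_z\cup\{0\}$, and it has no zeros by Hurwitz's theorem. ∎

Let $\mathcal K$ be the complete elliptic integral of the first kind. The function $\mu(r)=\frac\pi2\mathcal K(\sqrt{1-r^2})/\mathcal K(r)$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. Define $m_N=m_N(K)$ by

$$
m_1=\frac{\sqrt K-1}{\sqrt K+1},\qquad \mu(m_N)=N\mu(m_1).\tag{5}
$$

We use the classical facts

$$
\mu\Big(\frac{2\sqrt r}{1+r}\Big)=\frac{\mu(r)}2,\qquad \mu(r)\,\mu\Big(\frac{1-r}{1+r}\Big)=\frac{\pi^2}2,\qquad \mu(r)<\ln\frac4r.\tag{6}
$$

The last two give $m_N(K)<4e^{-\pi^2N/\ln(16K)}$.

We also use **Zolotarev's theorem** (Akhiezer, 1990, Chapter 9; see Beckermann and Townsend, 2017, Section 3, and Gawlik, 2019, Section 3.1). For each $N\ge1$, there are $C>0$ and $0<\theta_1<\dots<\theta_{N-1}$ such that the rational function of degree $N$

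$$
\tilde Z(w)=Cw\,\frac{\prod_{j\text{ even}}(w^2+\theta_j)}{\prod_{j\text{ odd}}(w^2+\theta_j)}
$$

satisfies $|\tilde Z-1|\le m_N$ on $[1,\sqrt K]$, and $\tilde Z-1$ takes the values $\pm m_N$ alternately at $N+1$ points of this interval.

**Theorem 6.** *Let $K>1$, $N\ge1$, $c\in\mathbb R$ and $\eta>0$.*

*(i) Suppose that Assumption 1 holds and that $|q_i-c|\le\eta$ for all $i$. If $L-c$ alternates $N$ times with margin $m$ along a campaign of reach $K$, then $m\le\eta\,m_N(K)$.*

*(ii) Suppose that $|c|+\eta<1$ and $0<m<\eta\,m_N(K)$. There are an attracting network satisfying Assumption 1, with all $q_i\in\{c-\eta,c+\eta\}$, and a symmetric campaign of reach $K$ along which $L-c$ alternates $N$ times with margin $m$.*

*In particular, the supremum of the margin of $N$ reversals, over all networks and all campaigns of reach $K$, is exactly $m_N(K)$.*

**Proof.** We first describe the extremal curve, and then prove the bound and its sharpness.

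*Extremal curve.* Put $Z=\tilde Z/\sqrt{1-m_N^2}$, and define rational functions by $F_0(w^2)=wZ(w)$ and $G_0(w^2)=w/Z(w)$. For $z=w^2\in[1,K]$, the function

$$
\frac{F_0(z)-G_0(z)}{F_0(z)+G_0(z)}=\frac{Z(w)^2-1}{Z(w)^2+1}\tag{7}
$$

has modulus at most $m_N$ and alternates $N$ times with margin $m_N$.

The functions $F_0(z)/z$ and $G_0(z)/z$ are positive for $z>0$ and bounded at infinity. Their zeros and poles, if any, are simple, nonpositive and interlacing, and the rightmost is a pole. Their residues are therefore positive. So $F_0$ and $G_0$ both have the form

$$
\alpha_0z+\sum_j\alpha_j\frac z{z+t_j},\qquad \alpha_0,\alpha_j,t_j\ge0.\tag{8}
$$

In particular, $Z(w)=F_0(w^2)/w$ has positive real part for $\operatorname{Re}w>0$. On the imaginary axis it is imaginary or infinite.

*Upper bound.* Set

$$
F=\sum_i(\eta+q_i-c)a_i,\qquad G=\sum_i(\eta-q_i+c)a_i,
$$

so that $(L-c)/\eta=(F-G)/(F+G)$. All coefficients are nonnegative. Neither sum is identically zero, since $L-c$ changes sign. By Lemma 5, $F(z)$ and $G(z)$ lie in $S_z$, so $F/G$ maps $\Omega$ into $\Omega$. Hence $\Phi(w)=\sqrt{F(w^2)/G(w^2)}$ is holomorphic with positive real part for $\operatorname{Re}w>0$.

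Substitute $w=(1+\zeta)/(1-\zeta)$, and put

$$
\phi(\zeta)=\frac{\Phi(w)-1}{\Phi(w)+1},\qquad B(\zeta)=\frac{Z(w)-1}{Z(w)+1}.
$$

Both functions map the unit disc holomorphically into itself and are real on $(-1,1)$. The function $B$ is rational of degree $N$, with $|B|=1$ on the unit circle. Moreover, $(L-c)/\eta=2\phi/(1+\phi^2)$, while (7) equals $2B/(1+B^2)$.

Suppose $m>\eta\,m_N$. Then there are points $0\le\zeta_0<\dots<\zeta_N<1$ at which $\phi$ has alternating signs and $|\phi|>|B|$. Choose $t\in(-1,1)$ such that

$$
|t\phi(\zeta_j)|>|B(\zeta_j)|\ \text{ for all }j,\qquad t\,\phi(\zeta_N)B(1)>0.
$$

Choose $r\in(\zeta_N,1)$ such that $|B|>|t|$ on $r\le|\zeta|\le1$.

The function $B-t\phi$ has the sign of $-t\phi(\zeta_j)$ at each $\zeta_j$, and the sign of $B(1)$ at $r$. It thus has at least $N+1$ zeros in $(\zeta_0,r)$. By Rouché's theorem, it has as many zeros in $|\zeta|<r$ as $B$ does, that is, at most $N$. This contradiction proves (i).

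*Sharpness.* On $[1,K]$, a function of the form (8) is a uniform limit of sums $\sum_j\alpha_jz/(z+t_j)$ with $t_j>0$ and rational $\alpha_j>0$. Indeed, $z=\lim_{t\to\infty}tz/(z+t)$ and $1=\lim_{t\to0}z/(z+t)$.

Approximate $F_0$ and $G_0$ in this way, and multiply both approximations by a common denominator. We obtain sums $F_1$ and $G_1$ of terms $z/(z+t)$, with repetitions, such that $(F_1-G_1)/(F_1+G_1)$ is as close to (7) as we wish.

By (2), a source with predisposition $1/K$ and both gains $2K/t$ has total adoption $z/(z+t)$ under the symmetric campaign. Take one such source with gap $c+\eta$ for each term of $F_1$, and one with gap $c-\eta$ for each term of $G_1$. Then $L-c=\eta(F_1-G_1)/(F_1+G_1)$, and Proposition 2 gives (ii).

For the last statement, use (i) with $c=0$ and $\eta=1$, and (ii) with $c=0$ and $\eta\uparrow1$. ∎

The networks in part (ii) make no use of feedback and can be very large. With feedback, the optimal margin is approached on logarithmically many communities.

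**Theorem 7.** *Let $K>1$, $n\ge2$, $N=2^{n-2}$ and $0<m<m_N(K)$. There are an attracting network on $n$ communities satisfying Assumption 1 and a symmetric campaign of reach $K$ that produces $N$ reversals with margin $m$.*

**Proof.** We first define a recursion with the required alternations, and then realize it by a cascade.

*The recursion.* Let $R_2=\sqrt K$ and $R_{i+1}=(R_i+1)/(2\sqrt{R_i})$, so that every $R_i>1$. With $\Sigma_i=b_1+\dots+b_i$, define positive functions on $[1,K]$ by

$$
b_1=z,\qquad b_2=\sqrt K,\qquad \frac1{b_{i+1}}=\frac1{4R_{i+1}}\Big(\frac1{\Sigma_{i-1}}+\frac1{b_i}\Big)\quad(i\ge2).\tag{9}
$$

The ratios $\omega_i=\Sigma_{i-1}/b_i$ satisfy

$$
\omega_2=\frac z{\sqrt K},\qquad \omega_{i+1}=\frac{\omega_i+2+1/\omega_i}{4R_{i+1}}.
$$

Thus $\omega_{i+1}=R_{i+1}$ wherever $\omega_i=R_i^{\pm1}$, and $\omega_{i+1}=1/R_{i+1}$ wherever $\omega_i=1$. By induction and continuity, $\omega_i$ takes the values $R_i$ and $1/R_i$ alternately at $2^{i-2}+1$ points.

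The numbers $\kappa_i=(R_i-1)/(R_i+1)$ satisfy $\kappa_2=m_1$ and $\kappa_i=2\sqrt{\kappa_{i+1}}/(1+\kappa_{i+1})$. By (5) and (6), $\kappa_n=m_N$. Hence

$$
\frac{\Sigma_{n-1}-b_n}{\Sigma_{n-1}+b_n}=\frac{\omega_n-1}{\omega_n+1}\tag{10}
$$

alternates $N$ times with margin $m_N(K)$.

*The cascade.* For small $\tau>0$, fix the gaps by

$$
\sigma_j^{[2]}=\tau^{2(n-j)}\quad(j<n),\qquad \sigma_n^{[1]}=\tau.
$$

As $\tau\to0$, we have $q_j\to1$ for $j<n$ and $q_n\to-1$. We arrange that $a_j/\tau\to b_j$ for every $j$. The lead then tends to (10), and Proposition 2 completes the proof.

Community 1 is a source with predisposition $1/K$ and both gains $2K\tau$. All other communities have predisposition $1$. Community 2 is a source with both gains $2\sqrt K\tau$. By (2), $1/a_j=1+1/(\tau b_j)$ for $j=1,2$, as required.

For $2\le i<n$, community $i+1$ is a follower with feedback weight $1-\tau^{2n}$ and

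$$
W_{i+1,j}=\frac1{i-1+\tau}\quad(j<i),\qquad W_{i+1,i}=\frac\tau{i-1+\tau}.
$$

Assume that $a_j/\tau\to b_j$ for $j\le i$. Then

$$
x_{i+1}^{[1]}=\frac{\tau}{i-1}\big(\Sigma_{i-1}+o(1)\big),\qquad x_{i+1}^{[2]}=\frac{\tau^{2(n-i)+2}}{i-1}\big(b_i+o(1)\big).
$$

In the first opinion, community $i$ and the predisposition contribute only $O(\tau^2)$. In the second, the communities $j<i$ and the predisposition contribute only $O(\tau^{2(n-i)+3})$. Choose

$$
g_{i+1}^{[1]}=4(i-1)R_{i+1},\qquad g_{i+1}^{[2]}=4(i-1)R_{i+1}\,\tau^{-2(n-i)-1}.
$$

Comparing (2) with (9) gives $a_{i+1}/\tau\to b_{i+1}$. ∎

**Remark 8 (Size of the example).** By Theorem 3, $N$ reversals of any margin require at least $\log_3N$ communities. The size $\log_2N+2$ in Theorem 7 is therefore optimal up to a constant factor.

### 3.3 Margin under adoption incentives

Lemma 5 has no counterpart for incentives, because an incentive can carry a community across the threshold at which adoption sustains itself.

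**Theorem 9.** *Let $K>1$, $n\ge2$ and $0<m<1$. There is an attracting network on $n$ communities satisfying Assumption 1 in which the incentive of reach $K$ produces $2^{n-2}$ reversals with margin $m$.*

**Proof.** Let $N=2^{n-2}$. By (5), $m_N(K')\to1$ as $K'\to\infty$. Fix $K'$ with $m_N(K')>m$, and take the cascade of Theorem 7 built for $K'$. Replace community 1 by a looped source with the same gap and with

$$
p_1^{[1]}=\sigma_1^{[1]}\tau^3,\qquad g_1^{[1]}=2/\sigma_1^{[1]},\qquad g_1^{[2]}=\tau^{-2}.
$$

The condition $q_1g_1^{[2]}>2$ holds for small $\tau$. Under the incentive, (2) reads

$$
\frac1{a_1}=1+\frac1{z(\tau^3+a_1)}+\frac{\tau^2}z .
$$

Take $z=1+\tau z'$ with $z'\in[1,K']$. These intensities lie in $[1,K]$ for small $\tau$. In terms of $b=a_1/\tau$, the equation becomes

$$
z'=(z+\tau^2)\,b-\frac\tau{\tau^2+b}.
$$

It first gives $b\ge z'/(z+\tau^2)$, and then $b\to z'$ as $\tau\to0$.

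The gains of the other communities are multiplied by $z$, which tends to $1$. The induction in Theorem 7 therefore gives $a_j/\tau\to b_j(z')$ for all $j$. Hence $L(1+\tau z')$ tends to the function (10) for the reach $K'$, and Proposition 2 completes the proof. ∎

**Remark 10 (Low adoption is necessary for many wide reversals).** Theorems 7 and 9 use extreme quality gaps and low adoption. Both are unavoidable when there are reversals with margin near one. First, $|L|\le\max_i|q_i|$. Second, $T$ and hence $a$ are nondecreasing in $z$, so the former leader never loses adopters. Each reversal with margin $m$ thus multiplies total adoption by at least $(1+m)/(1-m)$.

## 4. Numerical Examples

The table lists $m_N(K)$, evaluated from the recursion for $R_i$. By Theorems 6 and 7, each value is approached with the indicated number of communities and is exceeded by no network of any size.

| Reversals $N$ | Communities | $K=10$ | $K=100$ | $K=10^4$ |
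|---|---|---|---|---|
| 1 | 2 | 0.519 | 0.818 | 0.980 |
| 2 | 3 | 0.078 | 0.270 | 0.669 |
| 4 | 4 | 0.0015 | 0.019 | 0.148 |
| 8 | 5 | $6.0\cdot10^{-7}$ | $8.9\cdot10^{-5}$ | 0.0055 |

For instance, on three communities a symmetric campaign of reach 100 can pass a share above 63% from one technology to the other and back. On five communities, by Theorem 9, an incentive of at most 1% can hand over a 99% share eight times.

Theorem 6 also covers the case simulated by Alutto et al. (2026a), in which technology 2 is better in every community. There it always leads, and in absolute numbers it gains at least as many adopters from a campaign as its rival does. Its share can nevertheless fall. Take $c=-0.5$, $\eta=0.4$, $N=1$ and $K=100$ in part (ii). The symmetric campaign then lowers the share of the better technology from about 91% to about 59%.

## 5. Conclusion

The law that user experience determines relative adoption is exact within communities, but it does not extend to the market. The leader can change $2^{\Theta(n)}$ times under a symmetric intervention, although the adoption-diffused equilibrium is unique, attracting and monotone in the intensity. For opinion campaigns, what survives is the sharp bound $m_N(K)$, which does not depend on the network. For incentives on the adoption rates, no margin bound below one holds.

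Our examples are designed networks, and we make no claim about typical ones. It remains open to find the exact exponential growth rate of the number of reversals, which lies between 2 and 3, and to decide whether a similar margin bound holds for three or more technologies.
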